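# Singular and Absolutely Continuous Opinion Distributions in Well-Mixed Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the affine boomerang model of Cisneros-Velarde, Chan and Bullo, friends average their opinions and enemies push each other toward opposite extremes. Without structural balance the opinions may fluctuate forever. We ask how they are then distributed over a large population. We assume a common self-weight $a$, a well-mixed network in which a fraction $p<1$ of the interactions is friendly, and no exact ties between interacting enemies. The empirical distribution of opinions then approaches a deterministic law. If $p>0$, this law is absolutely continuous for every $a$. If $p=0$, as in complete networks with many small factions, there is a transition at $a=e^{-1/2}$. The law is singular for $a\le e^{-1/2}$, and absolutely continuous for all larger $a$ outside a nonempty set of Hausdorff dimension zero. For $p=0$ we also show, using a recent theorem on self-similar measures, that its dimension is $\min\{1,1/(2\ln(1/a))\}$ whenever $a$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$.

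## 1 Introduction

Models of opinion dynamics over signed graphs describe populations that contain both friends and enemies. They are best understood under structural balance, where two hostile factions typically reach opposite opinions [2]. Cisneros-Velarde, Chan and Bullo [7] introduced the *affine boomerang model*, in which a meeting of enemies moves the lower opinion toward $0$ and the higher one toward $1$. They studied polarization for two factions. For three or more factions and particular initial opinions, they showed that fluctuations persist. Their results do not describe the distribution of the fluctuating opinions.

Other opinion models are known to produce fractal distributions. An agent placed between two stubborn agents can have a Bernoulli convolution as her stationary law [1]. The closest works to ours are those of Cao and Cortez [4, 5], who obtain Bernoulli convolutions and related self-similar laws as mean-field equilibria. In their models the direction of an agent's move does not depend on her own opinion, so her successive moves are independent at equilibrium. For a fair Bernoulli convolution with ratio $a$, the critical value is $1/2$. Above it, Erdős [8] found singular examples, and Shmerkin [17], building on Hochman [10], proved absolute continuity outside a set of dimension zero. Rational ratios were recently treated in [6].

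Less is known when the moves are dependent. Jordan and Rapaport [11] computed the dimension for ergodic sequences of moves under exponential separation. Bárány, Simon, Solomyak and Śpiewak [3] proved absolute continuity for almost every supercritical parameter when the probabilities of the moves are positive Hölder functions of the position and a transversality condition holds.

In this paper we consider the boomerang model with a common self-weight $a$ on large well-mixed networks, where a fraction $p<1$ of the interactions is friendly. Barring exact ties, we show that the empirical distribution of opinions approaches a law $\mu_{a,p}$. Our main results concern the nature of this law. For $p>0$ it always has a density. For $p=0$ it is singular when $a\le e^{-1/2}\approx0.6065$, and it has a density for all larger $a$ outside a set of dimension zero.

The constant has a simple origin. Among enemies, an agent moves up with probability equal to her rank in the population. Ranks are uniformly distributed, so each move carries exactly $1/2$ nat of entropy, whatever the value of $a$. The transition occurs when this entropy equals the contraction rate $\ln(1/a)$.

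The results above do not yield absolute continuity in this setting. The probability of an upward move is the unknown distribution function itself, which vanishes at $0$ and is not even Dini continuous. We show that the moves of an agent nevertheless split into independent blocks, in the spirit of Lalley's representation of Gibbs states [12]. We then follow the convolution strategy of [16, 17], with a form of the Erdős–Kahane argument whose exceptional set does not depend on the law of the blocks. The case $p>0$ needs a different argument, based on entropy and the Mackey–Weil theorem.

## 2 The model

Let $G$ be an undirected signed graph on $\mathcal V=\{1,\dots,n\}$, $n\ge3$. Its *factions* are the connected components of its positive subgraph. As in [7], $G$ has the *sign arrangement property* if every negative edge joins different factions. For a complete graph with at least three factions, this is *clustering balance*.

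Opinions lie in $[0,1]$. Throughout, $a\in(0,1)$ and
$$b=1-a,\qquad \chi=\ln(1/a),\qquad S_0(x)=ax,\qquad S_1(x)=ax+b.$$
Shannon entropy $H$ is measured in nats.

**Definition 2.1 (Affine boomerang model [7], with a common self-weight).** At each time step an edge $\{i,j\}$ is drawn independently from a fixed distribution. Agent $i$ updates her opinion by
$$x_i(t+1)=\begin{cases}ax_i(t)+bx_j(t)&\text{if the edge is positive},\\ S_0(x_i(t))&\text{if it is negative and }x_i(t)<x_j(t),\\ S_1(x_i(t))&\text{if it is negative and }x_i(t)\ge x_j(t),\end{cases}$$
and agent $j$ does likewise. The initial vector $x(0)$ is *tie-free* if, almost surely, no negative edge is selected while its endpoints hold equal opinions.

**Remark 2.2.** Some condition on ties is needed, since the all-ones vector never moves. Lebesgue-almost every $x(0)$ is tie-free if $a\ne1/2$ or if $G$ has the sign arrangement property. Indeed, $x(t)=Wx(0)+c$ for one of countably many pairs $(W,c)$. In the first case $W$ is invertible. In the second, row $i$ of $W$ is nonzero and supported on the faction of $i$. In both cases enemies have different rows, so ties occur only on countably many hyperplanes.

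Orient the selected edge at random as $(i,j)$. Let $q_\pm(A,B)$ be the probability that it has sign $\pm$, with $i\in A$ and $j\in B$.

**Definition 2.3 (Mixed network).** Let $p\in[0,1)$ and $\delta\in(0,1]$. The network is *$(p,\delta)$-mixed* if, for all $A,B\subseteq\mathcal V$,
$$\Big|q_+(A,B)-p\frac{|A||B|}{n^2}\Big|\le\delta,\qquad \Big|q_-(A,B)-(1-p)\frac{|A||B|}{n^2}\Big|\le\delta.$$

For example, take a complete graph with uniform edge selection. If it satisfies clustering balance and its largest faction has $s$ members, counting pairs shows that it is $(0,s/(n-1))$-mixed. If instead each edge is positive independently with probability $p$, then Hoeffding's inequality and a union bound show that it is $(p,O(n^{-1/2}))$-mixed with high probability.

We identify a law on $[0,1]$ with its distribution function $F$. The Wasserstein distance between two laws is $\|F-F'\|=\int_0^1|F-F'|$.

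**Definition 2.4 (Mean-field operator).** Let $X,Y$ be independent with law $F$. Let $\Phi_+F$ be the law of $aX+bY$, and let $\Phi_-F$ be the equal mixture of the laws of $S_0(\min\{X,Y\})$ and $S_1(\max\{X,Y\})$. Thus
$$\Phi_-F(x)=\phi\Big(F\Big(\frac xa\Big)\Big)+\psi\Big(F\Big(\frac{x-b}a\Big)\Big),\qquad \phi(u)=u-\frac{u^2}2,\quad\psi(u)=\frac{u^2}2. \tag{1}$$
Set $\Phi=p\Phi_++(1-p)\Phi_-$.

## 3 Model analysis

### 3.1 Theoretical results

**Theorem 3.1 (Limiting distribution).** *Let $p\in[0,1)$ and $\kappa=(1-p)(1-a)$. The operator $\Phi$ has a unique fixed point $\mu_{a,p}$, with distribution function $F$. On a $(p,\delta)$-mixed network with tie-free $x(0)$, the empirical distribution function $F_t$ of the opinions satisfies*
$$\mathbb E\|F_t-F\|\le e^{-2\kappa t/n}+\frac{8\sqrt\delta+\sqrt{2/n}}{\kappa}\qquad\text{for all }t\ge0.$$

*Proof.* The functions $\phi$ and $\psi$ increase on $[0,1]$ and add up to the identity. Hence
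$$|\phi(u)-\phi(v)|+|\psi(u)-\psi(v)|=|u-v|,$$
and (1) shows that $\Phi_-$ is $a$-Lipschitz. By coupling, $\Phi_+$ is $1$-Lipschitz. So $\Phi$ is a contraction with constant $1-\kappa$, and it has a unique fixed point.

Put $\gamma=2/n$. Given the past, the expected value of $F_{t+1}(x)-F_t(x)$ is
$$\gamma\big(\mathbb P[x_i(t+1)\le x]-\mathbb P[x_i(t)\le x]\big),$$
where $i$ is the first endpoint of the oriented edge. The second probability is within $2\delta$ of $F_t(x)$.

For the first, let $A=\{k:x_k(t)\le x/a\}$ and $B=\{k:x_k(t)\le(x-b)/a\}$. Since there are no ties, negative edges contribute
$$q_-(A,\mathcal V)-\tfrac12q_-(A,A)+\tfrac12q_-(B,B),$$
which is within $2\delta$ of $(1-p)\Phi_-F_t(x)$. For positive edges, round the partner's opinion up to one of $1/m,2/m,\dots,1$. The event in question becomes a union of $m$ disjoint product sets. So the contribution of positive edges is within $m\delta+2/m$ of $p\Phi_+F_t$ in norm. Taking $m=\lceil\delta^{-1/2}\rceil$ gives
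$$F_{t+1}=(1-\gamma)F_t+\gamma\Phi F_t+\gamma e_t+M_{t+1},$$
where $\|e_t\|\le8\sqrt\delta$ and the $M_t(x)$ are martingale differences with variance at most $\gamma^2$.

By orthogonality, $\sum_{s<t}(1-\gamma)^{t-1-s}(\gamma e_s+M_{s+1})$ has expected norm at most $c=8\sqrt\delta+\sqrt\gamma$. Therefore $d_t=\mathbb E\|F_t-F\|$ satisfies
$$d_t\le(1-\gamma)^t+c+(1-\kappa)\gamma\sum_{s<t}(1-\gamma)^{t-1-s}d_s.$$
Induction gives $d_t\le(1-\kappa\gamma)^t+c/\kappa$. ∎

Thus, when $n$ is large and $\delta$ is small, the population as a whole settles after a bounded number of interactions per agent. The remaining results describe the limit.

**Lemma 3.2 (Atoms and extreme opinions).** *The law $\mu_{a,p}$ has no atoms and is symmetric about $1/2$. If $p=0$, then $0<F<1$ on $(0,1)$, intervals of length $a^k$ have mass at most $C/k$ for some $C=C(a)$, and*
$$F(x)\sim\frac{2\ln(1/a)}{\ln(1/x)}\qquad\text{as }x\downarrow0. \tag{2}$$

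*Proof.* Write $\mu=\mu_{a,p}$. Symmetry follows from uniqueness. Let $\omega(r)$ be the supremum of the masses of closed intervals of length $r$, and let $I$ be such an interval with $0\le r<b$. Then $S_1^{-1}I$ lies strictly to the left of $S_0^{-1}I$. Call their masses $m_1$ and $m_0$, and let $u$ be the value of $F$ at the right endpoint of $S_1^{-1}I$. By (1),
$$\Phi_-\mu(I)\le(1-u)m_0-\frac{m_0^2}2+um_1-\frac{m_1^2}2\le(1-u)\phi(m_0)+u\phi(m_1)\le\phi(\omega(r/a)).$$
For $r=0$ this gives $\omega(0)\le p\,\omega(0)+(1-p)\phi(\omega(0))$, so $\omega(0)=0$.

Now let $p=0$. Then $\omega(r)\le\phi(\omega(r/a))$ for $r<b$. The identity
$$\frac1{\phi(u)}=\frac1u+\frac1{2-u}$$
gives $\omega(a^k)\le C/k$. Next, $F(x)\ge\phi(F(x/a))$, with equality for $x\le b$. The inequality shows that $F>0$ on $(0,1]$. The equality and the same identity give $F(ba^k)\sim2/k$, which implies (2). ∎

**Theorem 3.3 (Networks with friendships).** *For every $a\in(0,1)$ and every $p\in(0,1)$, the law $\mu_{a,p}$ is absolutely continuous.*

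*Proof.* Let $X,X',Y$ be independent with law $\mu=\mu_{a,p}$. For a bounded random variable $Z$, put $H_k(Z)=H(\lfloor2^kZ\rfloor)$. We write $O(1)$ for terms bounded in $k$. The quantity $H_k(Z)$ is concave in the law of $Z$. It changes by at most $\ln 2$ under translation. It changes by $O(1)$ if $Z$ is multiplied by a fixed nonzero constant, or if a two-valued random variable is added to it.

Since $\mu$ has no atoms, $\Phi_-\mu$ is the law of $aX+b\mathbf 1_{\{Y<X\}}$. The equation $\mu=\Phi\mu$ and concavity give
$$H_k(X)\ge pH_k(aX+bY)+(1-p)H_k(X)-O(1).$$
As $p>0$, it follows that $H_k(aX+bY)\le H_k(X)+O(1)$.

The entropic Ruzsa triangle inequality [18] states that
$$H(A-A')+H(B)\le H(A+B)+H(A'+B)$$
for independent, finitely supported, integer-valued variables. Applied to the integer parts of $2^kaX$, $2^kaX'$ and $2^kbY$, it yields
$$H_k(X-X')\le H_k(X)+O(1). \tag{3}$$

Let $\sigma$ be the law of $X-X'$ and $\mu_y$ the law of $X-y$. Let $D_k$ denote relative entropy on the dyadic partition of level $k$. By (3),
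$$\int D_k(\mu_y\,\|\,\sigma)\,d\mu(y)=H_k(X-X')-\int H_k(X-y)\,d\mu(y)=O(1).$$
As $k\to\infty$, $D_k$ increases to the full relative entropy, which is therefore finite for almost every $y$. So $\mu_y\ll\sigma$ for all $y$ in some $\sigma$-compact set $K$ with $\mu(K)=1$.

Since $\sigma$ is symmetric, the law of $y'-X'$ is also absolutely continuous with respect to $\sigma$ for $y'\in K$. Convolving, we see that the translate of $\sigma$ by any $y'-y\in K-K$ is absolutely continuous with respect to $\sigma*\sigma$. Hence
$$\nu=\sum_{j\ge1}2^{-j}\sigma^{*j}$$
is quasi-invariant under the $\sigma$-compact subgroup $\Gamma\subseteq\mathbb R$ generated by $K-K$. Moreover, $\nu(\Gamma)=1$ and $\nu$ has no atoms.

We now use the Mackey–Weil theorem [13, Theorem 7.1]: a standard Borel group with a quasi-invariant probability measure has a locally compact group topology that generates its Borel sets, and the measure is equivalent to Haar measure. In this topology the inclusion $\Gamma\to\mathbb R$ is a Borel homomorphism, hence continuous.

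Like every locally compact abelian group, $\Gamma$ has an open subgroup of the form $\mathbb R^d\times C$ with $C$ compact. The group $C$ is trivial because it embeds continuously in $\mathbb R$. If $d=0$, then $\Gamma$ is discrete and $\nu$ has atoms, which is false. So $\Gamma$ contains a nontrivial connected subgroup of $\mathbb R$, and $\Gamma=\mathbb R$.

By Fubini's theorem, a measure that is quasi-invariant under all translations is absolutely continuous. Since $\mu_y\ll\sigma\ll\nu$ for $y\in K$, so is $\mu$. ∎

No lower bound on $p>0$ is needed, and there are no exceptional self-weights. A population of enemies behaves differently. Recall that a law $\mu$ has *exact dimension* $d$ if $\ln\mu([x-r,x+r])/\ln r\to d$ as $r\downarrow0$ for $\mu$-almost every $x$. A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$.

**Theorem 3.4 (Networks of enemies).** *There is a set $E$ of Hausdorff dimension zero such that the following hold for $\mu=\mu_{a,0}$.*

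1. *Singularity: if $a\le e^{-1/2}$, then $\mu$ is singular.*
2. *Dimension: if $a$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$, then $\mu$ has exact dimension $\min\{1,1/(2\ln(1/a))\}$.*
3. *Absolute continuity: if $a>e^{-1/2}$ and $a\notin E$, then $\mu$ is absolutely continuous. Its density belongs to no $L^q$ with $q>1$.*
4. *Exceptions: if $1/a$ is a Pisot number, then $\mu$ is singular. In particular, $E$ contains $(\sqrt5-1)/2$.*

*Proof.* Let $(U_t)_{t\in\mathbb Z}$ be independent and uniform on $[0,1]$. Since $\Phi_-\mu=\mu$, there is a stationary Markov chain with marginal $\mu$ given by
$$\varepsilon_{t+1}=\mathbf 1_{\{U_{t+1}<F(X_t)\}},\qquad X_{t+1}=aX_t+b\varepsilon_{t+1}, \tag{4}$$
where $U_{t+1}$ is independent of the past. It describes an agent whose opponents are drawn from $\mu$. We call the $\varepsilon_t$ her *digits*. Note that $X_t=b\sum_{k\ge0}a^k\varepsilon_{t-k}$.

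Since $F$ is continuous, $F(X_0)$ is uniform. So the entropy rate of the digits is
$$H(\varepsilon_1\mid\varepsilon_0,\varepsilon_{-1},\dots)=\int_0^1\big(-u\ln u-(1-u)\ln(1-u)\big)\,du=\frac12. \tag{5}$$

We need two lemmas, both proved in the appendix.

**Lemma 3.5 (Regeneration).** *For every $a\in(0,1)$ the following hold.*

*(a) There is a random set $\mathcal R\subseteq\mathbb Z$, jointly stationary with the digits and almost surely unbounded in both directions, with the following property. Under $\mathbb P^0=\mathbb P[\,\cdot\mid0\in\mathcal R]$, the words $\varepsilon_{s+1}\cdots\varepsilon_t$ between consecutive points $s<t$ of $\mathcal R$ are i.i.d. and have finite mean length. In particular, the digit process is ergodic.*

*(b) Start a second chain at time $0$ from an independent sample of $\mu$, and drive it by the same $U_t$. Almost surely its digits satisfy $\varepsilon'_t=\varepsilon_t$ for all large $t$.*

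Write $\langle y\rangle$ for the distance from $y$ to the nearest integer.

**Lemma 3.6 (Nonresonant windows).** *There is a set $E_2$ of Hausdorff dimension zero such that each $a\in(1/2,1)\setminus E_2$ admits $\beta>0$ with the following property. For every integer $M\ge1/\beta$ there are $\rho>0$ and $N_0$ such that, for all $N\ge N_0$ and $z\in[1,2]$, more than $\beta N$ of the windows $\{iM,\dots,iM+M-1\}$, $0\le i<N$, consist entirely of integers $j$ with $\langle za^{-j}\rangle>\rho$.*

Let $\Delta_k(a)$ be the minimum of $|P(a)|$ over nonzero polynomials $P$ of degree less than $k$ with coefficients in $\{-1,0,1\}$. Let $E_1$ be the set of $a$ for which $k^{-1}\ln\Delta_k(a)\to-\infty$. It contains the roots of all such polynomials and has Hausdorff dimension zero [10, Theorem 1.8]. We take $E=E_1\cup E_2$.

*Part 1.* The transition kernel of (4) preserves both absolute continuity and singularity. So the absolutely continuous part of $\mu$ is stationary, and by ergodicity it is $0$ or $\mu$. It therefore suffices to show that a density $f$ can exist only if $\chi<1/2$.

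Put $g_0=1-F$ and $g_1=F$. The pair $(X_1,\varepsilon_1)$ has joint density $f_i(x)=a^{-1}(g_if)(S_i^{-1}x)$, $i\in\{0,1\}$, and $f=f_0+f_1$. Consequently,
$$\ln f(X_1)-\ln f(X_0)=\chi+\ln g_{\varepsilon_1}(X_0)-\ln\frac{f_{\varepsilon_1}(X_1)}{f(X_1)}.$$
The right side is integrable, with mean $\chi-\frac12+H(\varepsilon_1\mid X_1)$ by (5). An integrable difference of two identically distributed variables has mean zero, as one sees by truncating both. Thus
$$H(\varepsilon_1\mid X_1)=\tfrac12-\chi.$$
This forces $\chi\le1/2$, and in particular $a>1/2$.

To exclude equality we use the overlap count of [6, Proposition 3.1]. Let $D=\{f>0\}$. Up to null sets, $\{f_i>0\}=S_iD$ and $D=S_0D\cup S_1D$. So $f_0$ and $f_1$ are both positive on a set of Lebesgue measure $(2a-1)|D|>0$. Hence $H(\varepsilon_1\mid X_1)>0$ and $\chi<1/2$.

*Part 2.* The image of an ergodic process under the coding map of finitely many contracting similarities is exact dimensional [9, Theorem 2.8]. Its dimension is then the limit, as $r\downarrow0$, of its entropy on a grid of mesh $r$ divided by $\ln(1/r)$. This applies to $\mu$. It also applies to the self-similar law $\mu^{(m)}$ obtained by replacing the digit process with a concatenation of independent copies of $\varepsilon_1\cdots\varepsilon_m$.

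A self-similar measure on the line, generated by finitely many maps without exact overlaps, has dimension equal to the minimum of $1$ and the ratio of its entropy to its Lyapunov exponent [14, Theorem 1.1]. Under our assumption on $a$ this gives
$$\dim\mu^{(m)}=\min\Big\{1,\frac{H(\varepsilon_1,\dots,\varepsilon_m)}{m\chi}\Big\}\longrightarrow\min\Big\{1,\frac1{2\chi}\Big\}.$$

To compare the two laws, run the second chain of Lemma 3.5(b), but restart it from a fresh independent sample of $\mu$ every $m$ steps. Its digits $\varepsilon'_t$ form independent copies of $\varepsilon_1\cdots\varepsilon_m$, and the law of $\varepsilon_t-\varepsilon'_t$ has period $m$ in $t$.

Let $N$ be a multiple of $m$. The sums $b\sum_{t=1}^Na^{N-t}\varepsilon_t$ and $b\sum_{t=1}^Na^{N-t}\varepsilon'_t$ lie within $a^N$ of variables with laws $\mu$ and $\mu^{(m)}$. Their difference has Shannon entropy at most $(N/m)\sum_{t=1}^mH(\varepsilon_t-\varepsilon'_t)$. Comparing entropies at mesh $a^N$ and letting $N\to\infty$, we get
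$$|\dim\mu-\dim\mu^{(m)}|\le\frac1{m\chi}\sum_{t=1}^mH(\varepsilon_t-\varepsilon'_t).$$
By Lemma 3.5(b), the right side tends to zero as $m\to\infty$.

*Part 3.* We use two known results.

**(A)** [16, Theorems 1.2 and 1.3]. Take finitely many indices $i$, each with a ratio $\lambda_i\in(0,1)$ and a finitely supported law $Q_i$ on $\mathbb R$, not all point masses. Let $(i_j)$ be a stationary ergodic sequence of indices with $\mathbb EH(Q_{i_1})>\mathbb E\ln(1/\lambda_{i_1})$. Given this sequence, let the $Z_j\sim Q_{i_j}$ be independent, and consider $\sum_j\lambda_{i_1}\cdots\lambda_{i_{j-1}}Z_j$. Let $\Delta'_k$ be the least distance between $k$-term partial sums arising from different values of $(Z_1,\dots,Z_k)$. Unless $k^{-1}\ln\Delta'_k\to-\infty$ in probability, the conditional law of the series almost surely has exact dimension one.

**(B)** [17, Lemma 2.1]. The convolution of a law of exact dimension one with a law whose Fourier transform is $O(|\xi|^{-c})$ for some $c>0$ is absolutely continuous.

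Let $a>e^{-1/2}$ and $a\notin E$, and work under $\mathbb P^0$. Read the digits backward from time $0$ and group the blocks of Lemma 3.5 into batches of a fixed size. This writes $\varepsilon_0\varepsilon_{-1}\cdots$ as a concatenation of i.i.d. words $V_1,V_2,\dots$, whose mean length $L$ can be made as large as we wish.

The reversed stationary digit process is a factor of the tower over $(V_j)$ with height $|V_1|$. So Abramov's formula and (5) give $H(V_1)\ge L/2$. Also $H(|V_1|)\le1+\ln L$. Since $\chi<1/2$, we can fix the batch size so that $H(V_1\mid|V_1|)>\chi L$.

Let $c_l=\mathbb P^0[|V_1|=l]$, and let $P_l$ be the law of $V_1$ given that its length is $l$. There is a finite set $\Lambda$ of possible lengths with
$$\sum_{l\in\Lambda}c_lH(P_l)>\chi L. \tag{6}$$
For some $l_0\in\Lambda$, the law $P_{l_0}$ charges two distinct words $v,v'$. Write
$$P_{l_0}=(1-\eta)P'+\eta\,\mathrm{Unif}\{v,v'\}.$$
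Choose $\eta>0$ so small that $P'$ is a probability law and (6) still holds with $c_{l_0}H(P_{l_0})$ replaced by $(1-\eta)c_{l_0}H(P')$.

We can generate each $V_j$ by first drawing its *type*, which is $*$ if it comes from the uniform component and is its length otherwise. The types are i.i.d. Given the types, the words are independent and their starting positions $s_j$ are known. Put $\pi(u_0\cdots u_{l-1})=\sum_k u_ka^k$. Then
$$X_0/b=\sum_ja^{s_j}\pi(V_j)=Y_\Lambda+Y_*+Y_{\rm rest},$$
where the three conditionally independent terms collect the types in $\Lambda$, the type $*$, and all other types.

First we show that $Y_\Lambda$ has conditional dimension one. In (A), give each $l\in\Lambda$ the ratio $a^l$ and the law of $\pi(V_1)$ given type $l$. Add an index $0$ with ratio $a$ and law concentrated at $0$. In the sequence of types, replace each type outside $\Lambda$ by as many zeros as its word has letters.

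The resulting sequence is generated from the base of a tower of finite mean height over an i.i.d. sequence. So its law is absolutely continuous with respect to a stationary ergodic law. For that law, the entropy condition in (A) is the modified inequality (6). Moreover, $\Delta'_k\ge\Delta_{k\max\Lambda}(a)$ as soon as there are at least two partial sums. Since $\Delta_k(a)$ is nonincreasing and $a\notin E_1$, the separation condition holds too. Hence the conditional law of $Y_\Lambda$ almost surely has exact dimension one.

Next we show that $Y_*$ has conditional power Fourier decay. Let $T$ be the set of starting positions of words of type $*$, and let $d=\pi(v)-\pi(v')$. Then $d\neq0$ because $a\notin E_1$. The conditional Fourier transform of $Y_*$ has modulus
$$\prod_{k\in T}|\cos(\pi\xi da^k)|.$$
Apart from the first, the gaps of $T$ are i.i.d. with finite mean. Take $\beta$ from Lemma 3.6. By the law of large numbers we can fix $M\ge1/\beta$ so that, almost surely for all large $J$, the gaps longer than $M$ that meet $[0,J]$ have total length at most $\beta J/4$.

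For large $|\xi|$, write $|\xi d|=za^{-J}$ with $z\in[1,2]$ and $J$ an integer, and put $N=\lfloor J/M\rfloor$. The reflection $j\mapsto J-j$ sends the $N$ windows of Lemma 3.6 to disjoint intervals in $[0,J]$. At most $\beta N/2$ of them miss $T$. So at least $\beta N/2$ factors in the product are at most $\cos(\pi\rho)<1$. Since $N$ is of order $\ln|\xi|$, this is power decay.

By (B), the conditional law of $X_0$ is almost surely absolutely continuous. Hence so is its law under $\mathbb P^0$. Under $\mathbb P$, almost surely $-t\in\mathcal R$ for some $t\ge0$, and $X_0$ is the image of $X_{-t}$ under one of $2^t$ invertible affine maps. A countable union bound and stationarity show that $\mu$ vanishes on Lebesgue null sets.

Finally, a density in $L^q$ would give $F(x)=O(x^{1-1/q})$, contrary to (2).

*Part 4.* If $1/a$ is Pisot, then $\langle a^k\rangle\le Cr^{|k|}$ for all $k\in\mathbb Z$ and some $r<1$. Suppose that $\mu$ is not singular. Then it is absolutely continuous, as shown in Part 1. By the Riemann–Lebesgue lemma,
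$$a^{-N}X_0/b=\sum_{k\ge0}a^{k-N}\varepsilon_{-k}$$
converges in law, modulo one, to the uniform distribution as $N\to\infty$.

If $\varepsilon_{-k}=0$ whenever $|k-N|\le m$, this sum is within $C'r^m$ of an integer. For $N\ge m$, this event has probability at least $F(ba^{2m})$, by stationarity and because $X_0<ba^{2m}$ forces the last $2m+1$ digits to vanish. Letting $N\to\infty$ gives $F(ba^{2m})\le2C'r^m$ for every $m$, contrary to (2). ∎

The preprint [14] is used only in Part 2, and is needed only for $a\in E_1$. For all other $a$, including every rational $a$ and every $a\le1/2$, it can be replaced by [10, Theorem 1.1].

Theorem 3.4 describes three regimes. For $a<1/2$ the limiting opinions are confined to a Cantor set. For $1/2\le a\le e^{-1/2}$ every interval of opinions is populated, since every word of digits has positive probability, and yet the law is carried by a set of length zero. For larger self-weights there is typically a density.

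### 3.2 Numerical results

The values below are evaluated from Theorems 3.3 and 3.4, without simulation. They include the self-weights $0.25$, $0.5$ and $0.75$ used in [7].

| $a$ | Dimension for $p=0$ | Type for $p=0$ | Type for $0<p<1$ |
|---|---|---|---|
| $0.25$ | $0.361$ | singular | absolutely continuous |
| $0.5$ | $0.721$ | singular | absolutely continuous |
| $0.6$ | $0.979$ | singular | absolutely continuous |
| $e^{-1/2}$ | $1$ | singular | absolutely continuous |
| $0.75$ | $1$ | not decided | absolutely continuous |

For $a=1/2$ and $p=0$, independent fair moves would produce the uniform law. In the boomerang model, (1) gives instead
$$F(1/2)=\tfrac12,\qquad F(1/4)=\tfrac38,\qquad F(1/8)=\tfrac{39}{128},\qquad F(2^{-10})\approx0.139.$$
So about $28\%$ of the limiting population lies within $2^{-10}$ of an extreme opinion, although the extremes themselves carry no mass.

## 4 Conclusion

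On large well-mixed networks with a common self-weight and no ties, the affine boomerang model has a deterministic limiting distribution of opinions. Any fraction $p\in(0,1)$ of friendly interactions gives it a density. For $p=0$ the critical self-weight is $e^{-1/2}$, up to a nonempty set of exceptions of dimension zero. Our proof does not exhibit a specific $a$ for which $\mu_{a,0}$ has a density, and it would be interesting to know whether the methods of [6] settle the rational values. Unequal self-weights and networks with a few large factions also remain open.

## Appendix

*Proof of Lemma 3.5.* The bound $C/k$ of Lemma 3.2 is not summable, so we first improve it on average.

*Step 1: close pairs.* Let $X,Y$ be independent with law $\mu$. We claim that
$$\sum_k\mathbb P[|X-Y|\le a^k]<\infty. \tag{7}$$
Put $\ell=b/a$ and, for $y\in\mathbb R$,
$$m_k(y)=F(y+a^k)-F(y-a^k),\qquad u_k(y)=\tfrac12\big(F(y+a^k)+F(y-a^k)\big).$$
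Let $v_k=\min\{u_k,1-u_k\}$. By (1),
$$m_{k+1}(ay)=(1-u_k(y))\,m_k(y)+u_k(y-\ell)\,m_k(y-\ell).$$
The two weights add up to $1-h_k(y)$, where $h_k(y)=u_k(y)-u_k(y-\ell)\in[0,1]$. Jensen's inequality and $\sqrt{1-h}\le1-h/2$ give
$$m_{k+1}(ay)^{3/2}\le\big(1-\tfrac12h_k(y)\big)\Big[(1-u_k(y))\,m_k(y)^{3/2}+u_k(y-\ell)\,m_k(y-\ell)^{3/2}\Big].$$
So $B_k=a^{-k}\int m_k^{3/2}$ satisfies
$$B_k-B_{k+1}\ge\frac{a^{-k}}2\int m_k(y)^{3/2}\Big[h_k(y)(1-u_k(y))+h_k(y+\ell)u_k(y)\Big]dy.$$

The last bracket is at least $v_k(y)\big(u_k(y+\ell)-u_k(y-\ell)\big)$. If $m_k(y)>0$, then $y$ is within $a^k$ of a point $x$ in the support of $\mu$. When $a^k\le\ell/4$, it follows that
$$u_k(y+\ell)-u_k(y-\ell)\ge\mu([x-\ell/2,x+\ell/2])\ge c>0,$$
where $c$ does not depend on $x$, by compactness. Telescoping gives
$$\sum_ka^{-k}\int m_k^{3/2}v_k<\infty. \tag{8}$$

Now $\int m_k^2=\mathbb E(2a^k-|X-Y|)_+$, so it suffices to show that $\sum_ka^{-k}\int m_k^2<\infty$. Recall that $m_k=O(1/k)$ uniformly. Where $v_k\ge k^{-1/2}$ we have $m_k^2=O(m_k^{3/2}v_k)$, and (8) applies.

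Where $v_k(y)<k^{-1/2}$, the interval $[y-a^k,y+a^k]$ lies in the set $\{\min(F,1-F)<2k^{-1/2}\}$, which has mass at most $4k^{-1/2}$. By Fubini's theorem, the integral of $a^{-k}m_k$ over such $y$ is at most $8k^{-1/2}$. This region therefore contributes $O(k^{-3/2})$, and (7) follows.

*Step 2: an interval that is never split.* For a word $w=w_1\cdots w_m$, put $I_w=S_{w_m}\circ\cdots\circ S_{w_1}([0,1])$. Let $\mathcal G_t$ be the event that all chains started at time $t$ in $I_w$ and driven by $U_{t+1},U_{t+2},\dots$ produce the same digits forever. We claim that $\mathbb P[\mathcal G_0]>0$ for some $w$.

The interval $J_t=I_{\varepsilon_1\cdots\varepsilon_t}$ contains $X_t$ and has length $a^t$. Hence
$$\mathbb P[U_{t+1}\in F(J_t)]=\mathbb E\,\mu(J_t)\le\mathbb P[|X-Y|\le a^t].$$
By (7) and the Borel–Cantelli lemma, there are $m\ge1$ and a word $w$ such that, with positive probability, $\varepsilon_1\cdots\varepsilon_m=w$ and $U_{t+1}\notin F(J_t)$ for all $t\ge m$. On this event, induction shows that every chain started in $I_w$ at time $m$ lies in $J_t$ at time $t$ and produces the digit $\varepsilon_{t+1}$. So $\mathbb P[\mathcal G_0]=\mathbb P[\mathcal G_m]>0$.

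Fix this $w$, and define
$$\mathcal R=\{t:\varepsilon_{t-m+1}\cdots\varepsilon_t=w\text{ and }\mathcal G_t\text{ holds}\}.$$

*Step 3: synchronization.* Consider the two chains in (b). Given the past at time $t$, consider the probability that both produce $w$ next and that $\mathcal G_{t+m}$ then holds. It is a continuous function of $(X_t,X'_t)$, and it is positive on $(0,1)^2$ because $0<F<1$ on $(0,1)$.

Both marginals equal $\mu$ at all times, so almost surely the pair visits some compact subset of $(0,1)^2$ infinitely often. By Lévy's zero–one law, almost surely there is a time $t$ at which both chains have just produced $w$ and $\mathcal G_t$ holds. This proves (b). It also shows that $\mathcal R$ is almost surely nonempty. Being stationary, $\mathcal R$ is then unbounded in both directions.

*Step 4: independence.* Under $\mathbb P^0$ the blocks form a stationary sequence, and their mean length is $1/\mathbb P[0\in\mathcal R]$ by Kac's lemma. The sequence $(U_t)_{t\ge1}$ has law $\mathbb Q=\mathbb P[\,\cdot\mid\mathcal G_0]$. It determines all digits and all points of $\mathcal R$ after time $0$, since $X_0\in I_w$.

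Suppose that occurrences of $w$ end at times $s<t$ and that $\mathcal G_t$ holds. Then $\mathcal G_s$ holds if and only if the chains started in $I_w$ at time $s$ produce the same digits up to time $t$. Indeed, in that case they lie at time $t$ in $I_{w\varepsilon_{s+1}\cdots\varepsilon_t}\subseteq I_w$.

Consequently, for each word $v$ of length $t$, the event that $\mathcal G_0$ holds and the first block is $v$ has the form $A_v\cap\mathcal G_t$, where $A_v$ depends only on $U_1,\dots,U_t$. Given this event, $(U_{t+s})_{s\ge1}$ again has law $\mathbb Q$. So the blocks after time $0$ are i.i.d., and by stationarity all the blocks are. The digit process is a factor of a tower over this i.i.d. sequence, and is therefore ergodic. ∎

*Proof of Lemma 3.6.* We adapt the Erdős–Kahane argument (see [15]), using unequally spaced powers as in [16]. The choice of the powers is included in the count, which makes the exceptional set independent of them.

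Write $\theta=1/a$. Fix $\theta_0\in(1,2)$, $\beta\in(0,1/3)$ and an integer $M\ge1/\beta$. Put $A=2^{7M}$ and $\rho=1/(4A)$. Call a window *resonant* if it contains some $j$ with $\langle z\theta^j\rangle\le\rho$. Let $\Theta(\theta_0,\beta,M)$ be the set of $\theta\in[\theta_0,2]$ such that, for infinitely many $N$, some $z\in[1,2]$ makes all but at most $\beta N$ of the first $N$ windows resonant. Constants $C$ below depend only on $\theta_0$ and $M$.

Given such $\theta$, $N$ and $z$, choose $j_i$ in the $i$th window, with $\langle z\theta^{j_i}\rangle\le\rho$ whenever possible. Write $y_i=z\theta^{j_i}=K_i+e_i$, with $K_i\in\mathbb Z$ and $|e_i|\le1/2$. Then $y_{i+2}=\Psi_i(y_i,y_{i+1})$, where
$$\Psi_i(u,v)=v\,(v/u)^{s_i},\qquad s_i=\frac{j_{i+2}-j_{i+1}}{j_{i+1}-j_i}\le2M.$$

At $(y_i,y_{i+1})$ we have $1\le(v/u)^{s_i}\le(v/u)^{1+s_i}\le2^{3M}$. So the absolute values of the two partial derivatives of $\Psi_i$ add up to at most $(4M+1)2^{3M}$. For $i\ge i_0(\theta_0,M)$, moving each argument by at most $1/2$ at most doubles this bound. Hence
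$$|K_{i+2}-\Psi_i(K_i,K_{i+1})|\le A\max\{|e_i|,|e_{i+1}|,|e_{i+2}|\}\qquad(i\ge i_0).$$

Given the $j$'s, $K_i$ and $K_{i+1}$, there are therefore at most $A+1$ possible values of $K_{i+2}$. There is at most one if the windows $i$, $i+1$ and $i+2$ are all resonant. So the set of resonant windows, the $j$'s and the $K$'s can be chosen in at most
$$C(2M)^N(A+1)^{3\beta N}$$
ways. Each choice confines $\theta$ to an interval of length $C\theta_0^{-MN}$, because $\theta^{j_{N-1}-j_{N-2}}=y_{N-1}/y_{N-2}$. It follows that
$$\dim_H\Theta(\theta_0,\beta,M)\le\frac{\ln(2M)+24\beta M\ln2}{M\ln\theta_0}.$$

This bound tends to zero with $\beta$, uniformly in $M\ge1/\beta$. So the set
$$\bigcup_{\theta_0\text{ rational}}\ \bigcap_{\beta}\ \bigcup_{M\ge1/\beta}\Theta(\theta_0,\beta,M)$$
has dimension zero. Let $E_2$ be the set of reciprocals of its elements. If $a\in(1/2,1)\setminus E_2$, choose a rational $\theta_0\in(1,1/a]$. Then for some $\beta$, the number $1/a$ lies in no $\Theta(\theta_0,\beta,M)$ with $M\ge1/\beta$. This is the assertion of the lemma. ∎
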